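\documentclass[12pt]{article}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{(Im)possibility of Truthful Collective Intelligence:\\ A Geometric Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

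\begin{abstract}
When a model is trained on data supplied by the environments that will later use it, each environment has a reason to misreport. This work determines which learning problems can still be solved collectively and without payments. The answer depends only on the optimal risk $L$, viewed as a concave function of the data distribution. Truthful algorithms that are consistent under symmetric heterogeneity exist if and only if $L$ is \emph{zonoidal}, i.e., a limit of sums of two-option problems. Otherwise there is an error floor that no number $n$ of environments removes, even if a gain of $o(1/n)$ from lying is tolerated. At the other extreme, every truthful and unanimous algorithm is risk minimization in a single randomly chosen environment if and only if $L$ is \emph{indecomposable} and is not a two-option problem. The negative results cover all measurable randomized algorithms. The positive results may in general add loss deliberately, but none of our applications needs this. We solve classification and generalized linear models explicitly. In particular, truthful collective learning is impossible for every infinite class of finite VC dimension and for fitting a line by least squares, whereas it is possible for unconstrained prediction under the logarithmic loss.
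\end{abstract}

\section{Introduction}

Hospitals, firms, and devices pool their data because many sources should yield a better model than one. The sources differ, however, and each judges the shared model by its own risk. A hospital with an unusual case mix can pull the model toward its patients by exaggerating that mix, and privacy rules make the exaggeration hard to detect. A collective algorithm must therefore combine information and also give its sources a reason to supply it.

\citet{Muandet22} examined the first task axiomatically. Adapting Arrow's theorem, he showed that a rational algorithm satisfying Pareto, independence, and invariance axioms follows empirical risk minimization (ERM) in one environment. That result treats every risk profile as possible, so it cannot distinguish one hypothesis class or loss from another. Its invariance axiom can also be dropped when the environments share a loss. The paper closes by naming generalization and an analogue of the Gibbard--Satterthwaite theorem \citep{Gibbard73,Satterthwaite75} among the matters left open.

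We address these two matters together: \emph{For which hypothesis classes and losses can an algorithm learn from many environments while making honest reporting optimal for each of them?} We impose no independence or invariance axiom, and the algorithm sees the entire reported distributions. The answer is a property of a single concave function.

\subsection{Our Contributions}

Let $L(p)$ be the smallest risk achievable under the data distribution $p$.

\begin{itemize}
\item We characterize the problems on which truthful collective learning is possible (Theorem~\ref{thm:zonoid}). They are those for which $L$ is a limit of sums of minima of two affine functions, and a system of majority votes then succeeds. The main work is necessity. We show that any consistent and nearly truthful algorithm, however it is built, produces such a decomposition of $L$. The tolerance $1/n$ for manipulation is of the right order (Proposition~\ref{prop:sharp}).

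\item We prove a Gibbard--Satterthwaite theorem for learning, with a necessary and sufficient condition (Theorem~\ref{thm:dictator}). Truthfulness and unanimity force ERM in one random environment exactly when $L$ is indecomposable and is not a minimum of two affine functions. For measurable rules, the random dictatorship theorem of \citet{Hylland80} is the special case of constant classifiers.

\item We decide the question for every classification problem on a finite domain (Corollary~\ref{cor:class}) and for generalized linear models (Corollary~\ref{cor:glm}). We also give an explicit truthful and consistent algorithm for the logarithmic loss (Proposition~\ref{prop:log}).
\end{itemize}

The closest earlier work is by \citet{ChenWang26a,ChenWang26b}, on strictly convex bodies and Euclidean spheres. Two of our ingredients extend theirs, as detailed in Section~\ref{sec:sct}. To our knowledge, neither characterization was known.

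Section~\ref{sec:problems} sets up learning problems, and Section~\ref{sec:truthful} develops the consequences of truthfulness. Section~\ref{sec:collective} states and proves the two theorems. Section~\ref{sec:possibility} collects positive results, Section~\ref{sec:implications} treats related work and applications, and Section~\ref{sec:conclusion} records the limitations.

\section{Learning Problems}
\label{sec:problems}

Write $\Aff$ for the space of affine functions on $\rr^d$, equipped with any norm.

\subsection{Risk Structure}

\begin{definition}
A risk structure consists of a non-empty open convex set $P\subseteq\rr^d$ of environments, a hypothesis class $H$, and a risk function $r_h\in\Aff$ for each $h\in H$. Its optimal risk is the concave function $L(p)=\inf_{h\in H}r_h(p)$. We assume that $L$ is finite and not affine on $P$.
\end{definition}

\begin{example}[Supervised learning]\label{ex:supervised}
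Let $Z$ be a finite set of examples and $\ell:H\times Z\to\rr$ any loss. Let $P$ be the set of fully supported distributions on $Z$, regarded as an open subset of its affine hull, and let $r_h(p)=\sum_z p(z)\ell(h,z)$. We identify affine functions on $P$ with vectors in $\rr^Z$, so that $r_h$ is the loss vector $\ell_h=\ell(h,\cdot)$. The class $H$ may be infinite. An algorithm for an infinite data space can be restricted to distributions on any finite subset, so negative results carry over to that case.
\end{example}

\begin{example}[Linear losses]\label{ex:linear}
Let $H\subset\rr^d$ be compact and convex, $P=\rr^d$, and $r_h(p)=-\ip{h}{p}$. Then $-L$ is the support function of $H$.
\end{example}

A randomized output matters only through its expected risk function, so we identify the two.

\begin{definition}
An algorithm for $n$ environments is a Borel map $f:P^n\to\Aff$ such that $f(\bp)\ge L$ on $P$ for every profile $\bp=(p_1,\dots,p_n)$. It is proper if $f(\bp)\in\conv\{r_h:h\in H\}$ for every $\bp$. We write $f(\bp;q)$ for the value of $f(\bp)$ at $q$.
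\end{definition}

Proper algorithms are the ordinary randomized ones, which output a lottery over $H$. In Example~\ref{ex:supervised}, separation shows that a general output is a point in the closure of $\conv\{\ell_h\}+\rr_+^Z$. Thus a general algorithm may also add loss deliberately. This freedom strengthens the negative results. Sections~\ref{sec:possibility} and~\ref{sec:implications} remove it from the positive results in the main cases.

Call $p\in P$ \emph{regular} if $L$ is differentiable at $p$, and let $\tau_p\in\Aff$ be the tangent there. Almost every $p$ is regular. Any hypothesis that is optimal at a regular $p$ has risk function $\tau_p$, so $\tau_p$ is the output of ERM in environment $p$.

\subsection{Zonoidal and Indecomposable Problems}

\begin{definition}
A function on $P$ is \emph{binary} if it equals $\min(u,u')$ for some $u,u'\in\Aff$. A \emph{summand} of $L$ is a concave function $V$ on $P$ such that $L-V$ is concave. The function $L$ is
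\begin{enumerate}[label=(\roman*)]
\item \textbf{zonoidal} if it is the pointwise limit on $P$ of a sequence of finite sums of binary functions;
\item \textbf{indecomposable} if every summand equals $\lambda L+u$ for some $\lambda\in[0,1]$ and $u\in\Aff$.
\end{enumerate}
\end{definition}

The names come from Example~\ref{ex:linear}. A zonoid is a limit of Minkowski sums of segments \citep{Bolker69}, and a convex body is indecomposable if its only Minkowski summands are its homothetic copies.

Concave functions that converge to finite limits on a dense subset of $P$ converge locally uniformly on $P$ \citep[Theorem 10.8]{Rockafellar70}. Hence $L$ is zonoidal as soon as sums of binary functions approximate it arbitrarily well on each finite subset of $P$. Note also that zonoidality passes to affine slices of $P$.

Fix $p_0\in P$ and consider the locally compact space
\[
\cV=\{v\in\Aff:\ |\nabla v|=1,\ v(p_0)\le0,\ v(p)>0\text{ for some }p\in P\}.
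\]
For compact convex $K$ with $p_0\in K\subset P$, the set $\cV_K=\{v\in\cV:\max_K v\ge0\}$ is compact. Every compact subset of $\cV$ lies in some $\cV_K$.

\begin{lemma}\label{lem:measure}
If $L$ is zonoidal, there are $u\in\Aff$ and a positive Radon measure $\nu$ on $\cV$ such that
\begin{equation}\label{eq:rep}
L(p)=u(p)-\int v(p)_+\,d\nu(v),\qquad p\in P.
\end{equation}
\end{lemma}

\begin{proof}
Each approximating sum $L_k$ has the form \eqref{eq:rep} with some $u_k$ and a finitely supported $\nu_k$. Given $K$, take $\chi\in C_c^\infty(P)$ with $\chi\ge0$ and $\chi\ge1$ on a neighborhood of $K$. The zero set of each $v\in\cV_K$ meets $K$, so $\int_{\{v=0\}}\chi\ge c_K>0$. The Laplacian of $v_+$ is surface measure on this zero set. Therefore $c_K\,\nu_k(\cV_K)\le-\int L_k\,\Delta\chi$, which is bounded in $k$. A subsequence of $(\nu_k)$ thus converges vaguely to some $\nu$. For each $p\in P$, the map $v\mapsto v(p)_+$ is continuous with compact support, so the integrals converge. Along this subsequence $u_k$ then converges on $P$, and its limit is affine.
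\end{proof}

\subsection{Summary}

A zonoidal problem breaks up completely into decisions between two options, whereas an indecomposable problem does not break up at all. When $d=1$ every problem is zonoidal, and \eqref{eq:rep} is the mixture representation of \citet{Schervish89}. In higher dimensions zonoidality is a strong restriction.

\section{Truthful Algorithms}
\label{sec:truthful}

\begin{definition}[Strategyproofness]
Let $U\subseteq\rr^d$ be open and convex. A map $f:U^n\to\Aff$ is $\varepsilon$-strategyproof ($\varepsilon$-SP) if
\[
f(\bp;p_i)\le f(q,\bp_{-i};p_i)+\varepsilon\qquad\text{for all }\bp\in U^n,\ i\in[n],\ q\in U.
\]
It is strategyproof (SP) if this holds with $\varepsilon=0$.
\end{definition}

\begin{lemma}\label{lem:bound}
Let $f$ be a $1$-SP algorithm for $n$ environments with $f(p_0,\dots,p_0;p_0)\le L(p_0)+1$. For compact $K\subset P$, the map $f$ is bounded on $K^n$ by a constant that depends only on $L$, $K$, $p_0$, and $n$.
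\end{lemma}

\begin{proof}
Assume $p_0\in K$. Choose $\rho>0$ so that the closed $\rho$-neighborhood of $K$ lies in $P$, and let $c$ be the minimum of $L$ on it. If $r\in\Aff$, $r\ge L$, and $x\in K$, then $\rho|\nabla r|\le r(x)-c$. An upper bound for $r$ at one point of $K$ therefore bounds the norm of $r$. This bounds $f(p_0,\dots,p_0)$. Since $f(\bp;p_i)\le f(p_0,\bp_{-i};p_i)+1$, a bound on $f(p_0,\bp_{-i})$ gives a bound on $f(\bp)$. Apply this $n$ times.
\end{proof}

For $f:U^n\to\Aff$, let $g(\bp)\in\rr^d$ be the gradient of the affine function $f(\bp)$, and let $V_i(\bp)=f(\bp;p_i)$. We write $\nabla_i$ for differentiation in $p_i$, with components $\partial_{i\alpha}$, and $J_i=\nabla_i g$ for the Jacobian matrix. Derivatives are taken in the sense of distributions. The profile $\bp+s\one$ adds the vector $s$ to every report. Part (a) below is the usual envelope formula \citep{Rochet87}. Part (c) has a two-agent antecedent in \citet[Lemma 4]{ChenWang26a}.

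\begin{lemma}\label{lem:calculus}
Let $f:U^n\to\Aff$ be measurable, locally bounded, and SP. Then:
\begin{enumerate}[label=(\alph*)]
\item $V_i$ is concave in $p_i$, the matrix $J_i=\nabla_i^2V_i$ is symmetric and negative semidefinite, and $\nabla_if(\,\cdot\,;q)=J_i\,(q-p_i)$ for each $q\in\rr^d$.
\item $\ip{p_j-p_i}{\nabla_j}J_i=0$ whenever $j\ne i$.
\item $J_i\circ D_{i,s}=J_i$ for $0<s\le1$, where $D_{i,s}\bp=(p_i+s(p_j-p_i))_{j\in[n]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By SP, $V_i(\cdot,\bp_{-i})$ is the minimum of the affine functions $f(q,\bp_{-i})$, $q\in U$, and $f(\bp)$ supports it at $p_i$. Hence it is concave and $\nabla_iV_i=g$. Differentiating $f(\bp;q)=V_i+\ip{g}{q-p_i}$ completes (a).

For $j\neq i$, the identity $V_i=V_j+\ip{g}{p_i-p_j}$ gives $\nabla_jV_i=J_j(p_i-p_j)$. Apply $\partial_{i\gamma}$ to component $\beta$:
\[
\partial_{j\beta}g_\gamma=\partial_{j\gamma}g_\beta+\sum_\alpha(p_i-p_j)_\alpha\,\partial_{j\alpha}\partial_{i\gamma}g_\beta .
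\]
The first two terms agree because $J_j$ is symmetric, which proves (b). Finally, $D_{i,s}$ is an invertible linear map sending $U^n$ into itself, and by (b)
\[
s\,\frac{d}{ds}(J_i\circ D_{i,s})=\Big(\sum_{j\ne i}\ip{p_j-p_i}{\nabla_j}J_i\Big)\circ D_{i,s}=0.\qedhere
\]
\end{proof}

Truthful algorithms can be discontinuous. The next lemma shows that smoothing in the single direction of common shifts is enough to remove all discontinuities.

\begin{lemma}\label{lem:lipschitz}
Let $f:U^n\to\Aff$ be SP, with no measurability assumed. Suppose that $|g(\bp+s\one)-g(\bp)|\le C|s|$ for small $s$, with $C$ locally uniform in $\bp$. Then $f$ is locally Lipschitz.
\end{lemma}

\begin{proof}
Pass from $\bp$ to $\bp+s\one$ one report at a time, starting with report $i$. Adding the two SP inequalities at each step shows that every increment of $g$ has a non-positive inner product with $s$. These inner products sum to at least $-C|s|^2$, so the first is at least $-C|s|^2$. With $\bp'=(p_i+s,\bp_{-i})$, SP now gives
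\[
0\le f(\bp;p_i+s)-V_i(\bp')=\big[f(\bp;p_i)-f(\bp';p_i)\big]+\ip{g(\bp)-g(\bp')}{s}\le C|s|^2 .
\]
This holds for all nearby profiles and all small $s$. Hence, on the ball of radius $|s|$ about $p_i$, both $f(\bp)$ and $f(\bp')$ lie between $V_i(\cdot,\bp_{-i})$ and $V_i(\cdot,\bp_{-i})+4C|s|^2$. Their difference is affine, so its norm is $O(|s|)$.
\end{proof}

\paragraph{Smoothing.} Let $\varphi$ be a smooth probability density supported in the ball of radius $\eta$ about $0$. Let $P_\eta$ be the open convex set of points whose closed $2\eta$-ball lies in $P$. On $P_\eta$, the function $L^\varphi(q)=\int\varphi(t)L(q+t)\,dt$ is smooth and concave, and we write $\tau^\varphi_q$ for its tangent at $q$. For a locally bounded $\varepsilon$-SP algorithm $f$, put
\begin{equation}\label{eq:smooth}
f^\varphi(\bp;q)=\int\varphi(t)\,f(\bp+t\one;q+t)\,dt,\qquad\bp\in P_\eta^n .
\end{equation}
Then $f^\varphi$ is $\varepsilon$-SP, and $f^\varphi(\bp)\ge L^\varphi$ on $P_\eta$. Moreover,
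\begin{equation}\label{eq:shift}
g^\varphi(\bp+s\one)-g^\varphi(\bp)=\int\big(\varphi(t-s)-\varphi(t)\big)\,g(\bp+t\one)\,dt=O(|s|),
\end{equation}
with a constant that depends only on $\varphi$ and a local bound for $f$.

\section{Collective Learning}
\label{sec:collective}

\subsection{The Axiomatic Method}

As in domain generalization \citep{Blanchard11}, let the environments be drawn independently from a \emph{population} $Q$, a probability measure with compact support in $P$ and mean $\mu$. Because risks are affine, the expected risk of $f(\bp)$ in a fresh environment is $f(\bp;\mu)$. The excess risk is therefore
\[
\exc(f,Q)=\E_{\bp\sim Q^n}f(\bp;\mu)-L(\mu)\ge0 .
\]
Call $Q$ \emph{centred} if it is symmetric about $\mu$ and $\mu\in\supp Q$. In a centred population, the environments are symmetric perturbations of one common distribution. Besides SP, we consider two properties.

\begin{enumerate}
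\item[(UN)] \textbf{Unanimity:} $f(p,\dots,p;p)=L(p)$ for all $p\in P$.
\item[(CI)] \textbf{Collective Intelligence:} A sequence $(f_n)$, where $f_n$ is an algorithm for $n$ environments, satisfies $\exc(f_n,Q)\to0$ for every centred $Q$.
\end{enumerate}

UN is a minimal form of Pareto optimality. CI asks for consistency under benign heterogeneity, with no rate and no uniformity in $Q$. It is a statistical counterpart of the axiom of the same name in \citet{Muandet22}, which asks only that no environment be a dictator. To treat that weaker demand as well, call $f$ a \emph{random dictatorship} if there are fixed weights $\lambda_i\ge0$ with sum one such that
\begin{equation}\label{eq:rd}
f(\bp)=\sum_{i=1}^n\lambda_i\tau_{p_i}\qquad\text{whenever all }p_i\text{ are regular.}
\end{equation}
In every test environment, such an algorithm performs exactly as if it picked one environment in advance and ran ERM there.

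\subsection{(Im)possibility of Truthful Collective Intelligence}

\begin{theorem}\label{thm:zonoid}
There are SP algorithms satisfying CI if and only if $L$ is zonoidal. More precisely:
\begin{enumerate}[label=(\alph*)]
\item If $L$ is zonoidal, with representation \eqref{eq:rep}, then the voting algorithms
\begin{equation}\label{eq:vote}
f_n(\bp)=u-\int v\cdot\one\big[\#\{i:v(p_i)>0\}>n/2\big]\,d\nu(v)
\end{equation}
satisfy SP, UN, and CI.
\item If $L$ is not zonoidal, then no sequence of $\varepsilon_n$-SP algorithms with $n\varepsilon_n\to0$ satisfies CI. Moreover, there is $\delta>0$ such that, for every $n$, every $(\delta/n)$-SP algorithm $f$ for $n$ environments has $\exc(f,Q)\ge\delta$ for some finitely supported centred $Q$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dictator}
Fix $n\ge2$. Every algorithm for $n$ environments that satisfies SP and UN is a random dictatorship if and only if $L$ is indecomposable and not binary.
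\end{theorem}

\begin{remark}\label{rem:exclusive}
If $L$ is indecomposable and not binary, then it is not zonoidal. Indeed, for $n=3$ the algorithm \eqref{eq:vote} returns $\tau_p$ whenever two reports equal a regular $p$. In \eqref{eq:rd} this would force every weight to vanish.
\end{remark}

\subsection{Proofs}

The difficult part is Theorem~\ref{thm:zonoid}(b). We pass to a limiting algorithm and show that it jumps when the weight of a set of environments crosses one half. Truthfulness determines the sign of each jump, and the jumps add up to $L$. The starting point is an identity which reflects the fact that a hyperplane cannot cross all three sides of a triangle. Let $\Delta^i_{ab}f$ denote the value of $f$ at $p_i=b$ minus its value at $p_i=a$.

\begin{lemma}\label{lem:triangle}
Let $n\ge3$, and let $f:U^n\to\Aff$ be continuous and SP. For all $a,b,c\in U$ and all values of the remaining reports,
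\begin{equation}\label{eq:triangle}
\Delta^1_{ab}\,\Delta^2_{bc}\,\Delta^3_{ca}\,f=0 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:calculus}(b), $\ip{p_2-p_1}{\nabla_1}J_2=0$ and $\ip{p_3-p_1}{\nabla_1}J_3=0$. Differentiate the first identity in $p_3$ and the second in $p_2$. Both operators then annihilate $\partial_{2\beta}\partial_{3\gamma}g$. Fix $q\in\rr^d$ and put $e=f(\,\cdot\,;q)$. Since $\partial_{1\alpha}e=\ip{\partial_{1\alpha}g}{q-p_1}$, we obtain
\begin{equation}\label{eq:kill}
\ip{p_j-p_1}{\nabla_1}\,\partial_{2\beta}\partial_{3\gamma}e=0,\qquad j=2,3 .
\end{equation}
Define $\Phi:(0,1)^3\times U^n\to U^n$ by $\Phi(t,a,b,c,p_4,\dots,p_n)=\bp$, where
\[
p_1=a+t_1(b-a),\qquad p_2=b+t_2(c-b),\qquad p_3=c+t_3(a-c).
\]
The $3\times3$ matrix taking $(a,b,c)$ to $(p_1,p_2,p_3)$ has determinant $\prod_i(1-t_i)+\prod_it_i>0$. Thus $\Phi$ is a submersion, so distributions can be pulled back by $\Phi$ and the chain rule holds \citep[Section 6.1]{Hormander90}. The matrix and its inverse have row sums one. Hence $b-a=\kappa_2(t)(p_2-p_1)+\kappa_3(t)(p_3-p_1)$ for smooth scalar functions $\kappa_2,\kappa_3$. By \eqref{eq:kill},
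\[
\partial_{t_1}\partial_{t_2}\partial_{t_3}(e\circ\Phi)=\sum_{\alpha,\beta,\gamma}(b-a)_\alpha(c-b)_\beta(a-c)_\gamma\,\Phi^*(\partial_{1\alpha}\partial_{2\beta}\partial_{3\gamma}e)=0 .
\]
Since $e\circ\Phi$ is continuous, mollification shows that its third mixed difference over each closed box in $(0,1)^3$ vanishes, for every value of the other variables. Let the box increase to $[0,1]^3$ and use the continuity of $f$.
\end{proof}

The next lemma is algebraic. Its core is the first case of the Kleitman--Lov\'asz description of the polynomials that vanish at all points with few distinct coordinates \citep{Lovasz94}. We give a direct proof.

\begin{lemma}\label{lem:ridge}
Let $A$ be a finite set, $o\in A$, and $W$ the set of rational probability vectors on $A$. Let $F:W\to\Aff$. Suppose that, for every $n\ge3$, the map $(a_1,\dots,a_n)\mapsto F(\frac1n\sum_i\delta_{a_i})$ satisfies \eqref{eq:triangle} on $A^n$. Then there are functions $G_S:\mathbb{Q}\cap[0,1]\to\Aff$ such that
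\begin{equation}\label{eq:ridge}
F(w)=\sum_{S\subseteq A\setminus\{o\}}G_S(w(S)),\qquad w\in W .
\end{equation}
\end{lemma}

\begin{proof}
View \eqref{eq:ridge} as a linear system in the unknowns $G_S(t)$. Each equation has finitely many terms, so the system is solvable if every finite subsystem is. It therefore suffices to treat all $w$ with a fixed denominator $n\ge3$.

On homogeneous polynomials of degree $n$ in variables $(x_a)_{a\in A}$, define a linear map by $\Lambda(x_{a_1}\cdots x_{a_n})=F(\frac1n\sum_i\delta_{a_i})$. Put $y_a=x_a-x_o$. By \eqref{eq:triangle} with $c=o$, the map $\Lambda$ vanishes on multiples of $y_a^2y_b-y_ay_b^2$. The exchanges $y_a^2y_b\leftrightarrow y_ay_b^2$ connect all monomials with the same degree and the same set of variables. So for a monomial $Y$ of degree $j$ whose variables are exactly $\{y_a:a\in B\}$, where $B\subseteq A\setminus\{o\}$, the value $\Lambda(x_o^{n-j}Y)$ depends only on $j$ and $B$. Call it $c_j(B)$, and set $c_j(B)=0$ if there is no such monomial.

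By M\"obius inversion on the subsets of $A\setminus\{o\}$, write $c_j(B)=\sum_{S\supseteq B}\gamma_j(S)$. For $w=\frac1n\sum_i\delta_{a_i}$, expanding $\prod_i(x_o+y_{a_i})$ gives
\[
F(w)=\sum_{I\subseteq\{i\,:\,a_i\ne o\}}c_{|I|}(\{a_i:i\in I\})=\sum_S\sum_{j=0}^n\gamma_j(S)\binom{n\,w(S)}{j}.\qedhere
\]
\end{proof}

Now consider a sequence of $\varepsilon_k$-SP algorithms $f^{(k)}$ for $n_k$ environments. For finitely supported $Q$, let $F_k(Q)=\E_{\bp\sim Q^{n_k}}f^{(k)}(\bp)\in\Aff$. For $a\in P$, $\theta\in[0,1]$, and finitely supported populations $R,R'$, we have
\begin{equation}\label{eq:cluster}
F_k\big(\theta\delta_a+(1-\theta)R;\,a\big)\le F_k\big(\theta R'+(1-\theta)R;\,a\big)+n_k\varepsilon_k .
\end{equation}
To see this, couple the two samples so that they differ only where the first reports $a$. Change those reports one at a time. Each change lowers the risk at $a$ by at most $\varepsilon_k$.

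\begin{proposition}\label{prop:key}
Suppose that $n_k\varepsilon_k\to0$. Suppose also that $F_k(Q;a)\to L(a)$ whenever $Q$ is finitely supported, $Q(\{a\})>1/2$, and $2a-p\in P$ for all $p\in\supp Q$. Then $L$ is zonoidal.
\end{proposition}

\begin{proof}
Fix a finite set $A\subset P$ with $|A|\ge2$, and take $\eta$ so small that $A\subset U:=P_\eta$. We show that $L^\varphi$ agrees on $A$ with a finite sum of binary functions. This suffices, since $L^\varphi\to L$ on $A$ as $\eta\to0$.

\emph{Step 1: An exactly truthful limit.} Discarding finitely many $k$, assume that $n_k\varepsilon_k\le1$ and $F_k(\delta_{p_0};p_0)\le L(p_0)+1$. For a probability vector $(w_1,\dots,w_m)$, the map $(p_1,\dots,p_m)\mapsto F_k(\sum_iw_i\delta_{p_i})$ is an $n_k\varepsilon_k$-SP algorithm by \eqref{eq:cluster}. By Lemma~\ref{lem:bound} it is locally bounded, uniformly in $k$. For $Q$ finitely supported in $U$, let $Q+t$ be its translate and put
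\[
F_k^\varphi(Q;q)=\int\varphi(t)\,F_k(Q+t;q+t)\,dt .
\]
By Tychonoff's theorem, $(F_k^\varphi)$ has a cluster point $F$ for pointwise convergence in $Q$. We have $F(Q)\ge L^\varphi$ on $U$. For all weights $w$, the map $\bp\mapsto F(\sum_iw_i\delta_{p_i})$ is exactly SP and inherits the estimate \eqref{eq:shift}. It is therefore locally Lipschitz by Lemma~\ref{lem:lipschitz}.

\emph{Step 2: The limit follows a majority.} We claim that
\begin{equation}\label{eq:majority}
F(Q)=\tau_a^\varphi\qquad\text{whenever }Q(\{a\})>1/2 .
\end{equation}
Suppose first that $\supp Q$ has diameter less than $\eta$. The hypothesis applies to $Q+t$ for $|t|\le\eta$, so $F(Q;a)=L^\varphi(a)$ by dominated convergence. Since $F(Q)\ge L^\varphi$ and $L^\varphi$ is smooth, \eqref{eq:majority} follows.

In general, fix weights with $w_1>1/2$ and let $f(\bp)=F(\sum_iw_i\delta_{p_i})$. For $j\ge2$, we have just shown that $J_j=0$ on the open set of profiles of diameter less than $\eta$. For small $s$, the map $D_{j,s}$ sends any given bounded set of profiles into this set. Lemma~\ref{lem:calculus}(c) then gives $J_j=0$ everywhere. By Lemma~\ref{lem:calculus}(a), $f$ does not depend on $p_j$. Hence $f(\bp)=f(p_1,\dots,p_1)=\tau^\varphi_{p_1}$.

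\emph{Step 3: The limit is piecewise polynomial in the weights.} Fix $o\in A$ and restrict $F$ to rational weights on $A$. Step 1 with equal weights, together with Lemmas~\ref{lem:triangle} and~\ref{lem:ridge}, gives \eqref{eq:ridge}. Fix a non-empty $S\subseteq A\setminus\{o\}$. We show that $G_S$ agrees with a polynomial on the rationals of $(0,\frac12)$, and with a polynomial on those of $(\frac12,1)$.

For each other subset $S'\subseteq A\setminus\{o\}$, there is a vector $\xi_{S'}=\delta_a-\delta_b$ with
\begin{equation}\label{eq:xi}
\xi_{S'}(S)=1,\qquad\xi_{S'}(S')=0 .
\end{equation}
If $S\not\subseteq S'$, take $a\in S\setminus S'$ and $b=o$. Otherwise take $a\in S$ and $b\in S'\setminus S$. Let $M$ be the number of these sets $S'$, and let $\Delta_\xi F(w)=F(w+\xi)-F(w)$. For strictly positive $w\in W$ and small rational $s>0$, \eqref{eq:ridge} and \eqref{eq:xi} yield
\begin{equation}\label{eq:isolate}
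\Big(\prod_{S'\ne S}\Delta_{s\xi_{S'}}\Big)F(w)=(\Delta_s^MG_S)(w(S)).
\end{equation}
Let $t\in(0,1)\setminus\{\frac12\}$ be real. Choose a strictly positive real probability vector $w^0$ with $w^0(S)=t$ and one entry larger than $1/2$. By \eqref{eq:majority}, $F$ is constant near $w^0$. By \eqref{eq:isolate}, $\Delta_s^MG_S$ vanishes at all rationals in some open interval $I\ni t$, for all small rational $s>0$. So for all large $N$, the function $G_S$ agrees on the grid $I\cap\frac1{N!}\mathbb{Z}$ with a polynomial of degree less than $M$. The grids are nested, so one polynomial serves for all rationals in $I$. The polynomials of overlapping intervals coincide, and connectedness proves the claim.

\emph{Step 4: The jumps decompose $L^\varphi$.} By Step 3, for non-empty $S$ the jump
\[
v_S=\lim_{s\downarrow0}\big[G_S(\tfrac12+s)-G_S(\tfrac12-s)\big]\in\Aff
\]
exists, where $s$ is rational. By \eqref{eq:xi}, the hyperplane $\{w(S)=\frac12\}$ differs from every $\{w(S')=\frac12\}$ with $S'\ne S$. We can therefore choose a strictly positive $w\in W$ that lies on the first and on none of the others. Let $a\in S$, $b\in A\setminus S$, and $\xi=\delta_a-\delta_b$. All terms of \eqref{eq:ridge} except the one indexed by $S$ are continuous at $w$, so
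\[
F(w+s\xi)-F(w-s\xi)\longrightarrow v_S\qquad(s\downarrow0).
\]
The two populations differ by a mass $2s$ that reports $a$ in the first and $b$ in the second. By SP, the difference is non-positive at $a$ and non-negative at $b$. Thus
\begin{equation}\label{eq:signs}
v_S\le0\text{ on }S,\qquad v_S\ge0\text{ on }A\setminus S .
\end{equation}
Now let $a\in A\setminus\{o\}$, and apply \eqref{eq:majority} and \eqref{eq:ridge} to the two populations $(\frac12\pm s)\delta_a+(\frac12\mp s)\delta_o$. Subtracting gives
\[
\tau_a^\varphi-\tau_o^\varphi=\sum_{S\ni a}\big[G_S(\tfrac12+s)-G_S(\tfrac12-s)\big]\longrightarrow\sum_{S\ni a}v_S .
\]
Evaluate at $a$ and use \eqref{eq:signs}:
\[
L^\varphi(a)=\tau_o^\varphi(a)+\sum_{S\neq\emptyset}\min\{0,v_S(a)\}.
\]
This also holds for $a=o$, where every minimum is zero. The right-hand side is a finite sum of binary functions of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zonoid}]
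(a) The integrand in \eqref{eq:vote} vanishes outside $\cV_K$ for $K=\conv\{p_0,p_1,\dots,p_n\}$. So $f_n$ is well defined and Borel. For every $v$ and $q$, the product of $v(q)$ and the indicator is at most $v(q)_+$, with equality if all environments report $q$. Hence $f_n(\bp)\ge L$, and UN holds. Environment $i$ weakly prefers the indicator to be $1$ if $v(p_i)>0$, and to be $0$ otherwise. Its honest report votes accordingly for every $v$ at once, which proves SP.

Let $Q$ be centred and $v(\mu)\ne0$. Put $\gamma_v=Q\{p:|v(p)-v(\mu)|<|v(\mu)|\}$, which is positive because $\mu\in\supp Q$. By symmetry,
\begin{equation}\label{eq:jury}
Q\{p:v(p)v(\mu)>0\}=(1+\gamma_v)/2>1/2 .
\end{equation}
With $K=\conv(\{p_0\}\cup\supp Q)$, Hoeffding's inequality gives
\[
\exc(f_n,Q)\le\int_{\cV_K}|v(\mu)|\,e^{-n\gamma_v^2/2}\,d\nu(v),
\]
which tends to zero by dominated convergence.

(b) If either assertion fails, there are $\varepsilon_k$-SP algorithms $f^{(k)}$ with $n_k\varepsilon_k\to0$ and $\exc(f^{(k)},Q)\to0$ for every finitely supported centred $Q$. For the second assertion, take a counterexample for each $\delta=1/k$. Let $Q=\theta\delta_a+(1-\theta)R$, with $\theta>1/2$, be as in Proposition~\ref{prop:key}, and let $R'$ be the reflection of $R$ about $a$. The population $Q'=(2\theta-1)\delta_a+(1-\theta)(R+R')$ is centred at $a$. It arises from $Q$ by moving mass away from $a$, so \eqref{eq:cluster} gives
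\[
L(a)\le F_k(Q;a)\le F_k(Q';a)+n_k\varepsilon_k\longrightarrow L(a).
\]
By Proposition~\ref{prop:key}, $L$ is zonoidal, a contradiction.
\end{proof}

For Theorem~\ref{thm:dictator} we need one more lemma. It extends Proposition 2 of \citet{ChenWang26a} and uses their idea of contracting the profile toward the diagonal.

\begin{lemma}\label{lem:summand}
If an algorithm $f$ satisfies SP and UN, then $V_i(\cdot,\bp_{-i})$ is a summand of $L$ for almost every $\bp_{-i}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:bound}, $f$ is locally bounded. Let $y$ be regular and let $\bp$ be near $(y,\dots,y)$. SP gives $f(\bp;y)\le f(y,\bp_{-j};y)+O(|p_j-y|)$. Replacing all reports in turn and using UN, we find $f(\bp;y)\le L(y)+O(\sum_j|p_j-y|)$. Every limit point of $f(\bp)$ as $\bp\to(y,\dots,y)$ therefore supports $L$ at $y$. Hence $g(\bp)\to\nabla L(y)$.

By \eqref{eq:shift} and Lemma~\ref{lem:lipschitz}, $f^\varphi$ is locally Lipschitz. Its Jacobians $J_j^\varphi$ are thus functions, and almost everywhere
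\[
\sum_jJ_j^\varphi(\bp)=\Gamma(\bp):=-\int g(\bp+t\one)\,\nabla\varphi(t)^\top dt .
\]
For every $x\in P_\eta$, the point $x+t$ is regular for almost every $t$. Dominated convergence gives $\Gamma(\bp)\to\nabla^2L^\varphi(x)$ as $\bp\to(x,\dots,x)$. Each $J_j^\varphi$ is negative semidefinite, so $J_i^\varphi\succeq\Gamma$ almost everywhere. By Lemma~\ref{lem:calculus}(c), for almost every $\bp$,
\[
J_i^\varphi(\bp)=J_i^\varphi(D_{i,1/k}\,\bp)\succeq\Gamma(D_{i,1/k}\,\bp)\longrightarrow\nabla^2L^\varphi(p_i)\qquad(k\to\infty).
\]
As $\eta\to0$, we have $V_i^\varphi\to V_i$ and $L^\varphi\to L$ in $L^1_{\mathrm{loc}}$. Hence $\nabla_i^2\big(L(p_i)-V_i(\bp)\big)\preceq0$ as a distribution on $P^n$. Test this in rational directions against a countable dense family of non-negative test functions of $p_i$. It follows that the continuous function $L-V_i(\cdot,\bp_{-i})$ is concave for almost every $\bp_{-i}$.
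\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dictator}]
($\Leftarrow$) Let $f$ satisfy SP and UN. By Lemma~\ref{lem:summand} and indecomposability, $V_i(\cdot,\bp_{-i})-\lambda_i(\bp_{-i})L$ is affine for almost every $\bp_{-i}$, with $\lambda_i(\bp_{-i})\in[0,1]$. The function $\lambda_i$ is measurable, being a ratio of second differences of $V_i$ and $L$. Thus $J_i=\lambda_i(\bp_{-i})\otimes\nabla^2L(p_i)$.

Let $j\ne i$. Since $J_j$ is symmetric, $\partial_{i\alpha}\partial_{j\gamma}g_\beta$ is symmetric in $\beta$ and $\gamma$. This means that
\[
\partial_{j\gamma}\lambda_i\otimes\partial_\alpha\partial_\beta L=\partial_{j\beta}\lambda_i\otimes\partial_\alpha\partial_\gamma L .
\]
Suppose that $\nabla_j\lambda_i\ne0$. Pairing with a suitable test function of $\bp_{-i}$ gives a vector $z\ne0$ with $z_\gamma\,\partial_\alpha\partial_\beta L=z_\beta\,\partial_\alpha\partial_\gamma L$ for all indices. Then $\nabla^2L$ annihilates $z^\perp$. As $P$ is convex, $L$ is an affine function plus a concave function of $\ip{z}{p}$. The second derivative of the latter is a non-zero measure on an interval. If its support had two points, splitting it into two non-zero parts on disjoint sets would decompose $L$. So it is a point mass and $L$ is binary, contrary to assumption. Hence each $\lambda_i$ is constant almost everywhere.

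Apply Lemma~\ref{lem:calculus}(a) to $f$ and to ERM in one environment. All derivatives of $f(\bp)-\sum_i\lambda_i\tau_{p_i}$ vanish, so for some $c\in\Aff$ and almost every $\bp$,
\begin{equation}\label{eq:ae}
f(\bp)=c+\sum_i\lambda_i\tau_{p_i}.
\end{equation}
Suppose that, for a fixed regular $\bp_{-i}$, \eqref{eq:ae} holds for almost every $p_i$. By continuity, $V_i(\cdot,\bp_{-i})=\lambda_iL+c+\sum_{j\ne i}\lambda_j\tau_{p_j}$. This function has a unique supporting affine function at each regular $p_i$, so \eqref{eq:ae} holds at every regular $p_i$. Applying this observation and Fubini's theorem for $i=1,\dots,n$ in turn extends \eqref{eq:ae} to all regular profiles. By UN, $(1-\sum_i\lambda_i)\tau_p=c$ for all regular $p$. Since $L$ is not affine, $\sum_i\lambda_i=1$ and $c=0$.

($\Rightarrow$) Suppose that $L=\min(u,u')$. Output $u'$ if $u'(p_i)<u(p_i)$ for all $i$, and output $u$ otherwise. This satisfies SP and UN. The profiles at which only environment $i$ prefers $u'$ would force $\lambda_i=0$ in \eqref{eq:rd}, for every $i$.

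Suppose instead that $L=L_1+L_2$ with $L_1,L_2$ concave and $L_1$ not of the form $\lambda L+u$. Let $\tau^j_p$ be the supporting affine function of $L_j$ at $p$ with the shortest gradient, and put
\begin{equation}\label{eq:split}
f(\bp)=\tau^1_{p_1}+\tau^2_{p_2}.
\end{equation}
This is an algorithm satisfying SP and UN. If it satisfied \eqref{eq:rd}, then $\tau^1_p-\lambda_1\tau_p$ would be the same for all regular $p$. Then $L_1-\lambda_1L$ would be affine, a contradiction.
\end{proof}

\subsection{Summary}

Under truthfulness and unanimity, whatever one environment controls is a summand of the problem. If there are no proper summands and more than two options, the environments can share only the probability of being in charge. Consistency requires the opposite geometry, in which the problem splits all the way into yes-or-no questions.

\section{Possibility of Collective Intelligence}
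\label{sec:possibility}

We give three positive results, all for proper algorithms.

\paragraph{Problems with a pure-noise environment.}
Often some environment makes all hypotheses equally good. Examples are uniformly random labels under the 0--1 loss and $p=0$ in Example~\ref{ex:linear}.

\begin{proposition}\label{prop:proper}
Suppose that $\{r_h:h\in H\}$ is compact and that all $r_h$ agree at some point of $P$. Then Theorems~\ref{thm:zonoid} and~\ref{thm:dictator} remain true when only proper algorithms are admitted.
\end{proposition}

\begin{proof}
Take that point as $p_0$. If $r\in\Aff$ satisfies $r\ge L$ and $r(p_0)=L(p_0)$, then $\ip{\nabla r}{s}\ge\min_h\ip{\nabla r_h}{s}$ for all $s$. By separation, $r\in\conv\{r_h\}$. It remains to check that the outputs of our constructions equal $L(p_0)$ at $p_0$.

The function $L$ is affine on each segment starting at $p_0$, and hence so is every summand. A supporting function of a summand at $p\neq p_0$ agrees with it on a segment from $p_0$ to a point slightly beyond $p$. It therefore agrees with it at $p_0$. This covers \eqref{eq:split} and the binary rule. The function $\int v_+\,d\nu$ is likewise affine on each segment $[p_0,p]$, so $\nu\{v:v(p_0)<0<v(p)\}=0$. Letting $p$ range over a countable dense set shows that $v(p_0)=0$ for $\nu$-almost every $v$. This covers \eqref{eq:vote}.
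\end{proof}

In Example~\ref{ex:linear}, therefore, truthful collective learning is possible exactly when $H$ is a zonoid.

\paragraph{Changing the loss.}
Let $Z=X\times Y$ be finite with $|Y|\ge2$. Let $H$ consist of all positive conditional distributions $h(y\mid x)$, with loss $-\log h(y\mid x)$.

\begin{proposition}\label{prop:log}
For the logarithmic loss, there are proper algorithms satisfying SP, UN, and CI.
\end{proposition}

\begin{proof}
Let $m_{xy}$ be the lower median of the reported numbers $p_i(y\mid x)$, and let $\sigma_x=\sum_ym_{xy}$. Output the loss vector
\[
r(x,y)=-\log m_{xy}+\sigma_x-1 .
\]
For each $x$ we have $\sum_ye^{-r(x,y)}=\sigma_xe^{1-\sigma_x}\le1$. Add $t$ to one coordinate of $r(x,\cdot)$ and subtract $t$ from another. The sum of exponentials tends to infinity as $t\to\pm\infty$, so it equals one for some $t\le0$ and for some $t\ge0$. Thus $r(x,\cdot)$ is the expected loss of a lottery over two distributions on $Y$, and the algorithm is proper.

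The risk in environment $p$ is $\sum_xp(x)\sum_y\big(m_{xy}-p(y\mid x)\log m_{xy}\big)-1$. Each term is convex in $m_{xy}$ and is minimized at $p(y\mid x)$. A misreport can only move a median away from the reporter's true value, which gives SP. UN is immediate. Finally, $p(y\mid x)>t$ is a linear condition on $p$. So \eqref{eq:jury} shows that $m_{xy}\to\mu(y\mid x)$ in probability for centred $Q$. The medians stay in a compact subset of $(0,1)$, and CI follows.
\end{proof}

With three or more labels, the corresponding problem under the 0--1 loss is impossible by Corollary~\ref{cor:class}. The loss by which the environments judge the model can thus decide whether they are able to learn together.

\paragraph{Relaxing truthfulness.}
The scale $1/n$ in Theorem~\ref{thm:zonoid}(b) cannot be improved.

\begin{proposition}\label{prop:sharp}
Suppose that $P$ is bounded and that $|r_h|\le1$ on $P$ for all $h$. If $\varepsilon_n>0$ and $n\varepsilon_n\to\infty$, there are proper $\varepsilon_n$-SP algorithms with $\exc(f_n,Q)\to0$ for every population $Q$.
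\end{proposition}

\begin{proof}
Put $\sigma_n=\operatorname{diam}(P)/(n\varepsilon_n)$ and draw $q$ from the Gaussian $N(\frac1n\sum_ip_i,\sigma_n^2I)$. Fix a sequence of hypotheses whose risk functions are dense in $\{r_h\}$. If $q\in P$, output the first of them with $r_h(q)\le L(q)+1/n$. Otherwise output a fixed hypothesis. One report changes the law of $q$ by at most $\operatorname{diam}(P)/(2n\sigma_n)=\varepsilon_n/2$ in total variation, so the algorithm is $\varepsilon_n$-SP. Since $q\to\mu$ in probability and the $r_h$ are uniformly bounded and uniformly Lipschitz, the excess risk tends to zero.
\end{proof}

\section{Practical Implications}
\label{sec:implications}

\subsection{Social Choice Theory}
\label{sec:sct}

Random dictatorship was derived by \citet{Gibbard77} for ordinal reports and by \citet{Hylland80} for unrestricted expected utilities; see also \citet{Dutta07}. \citet{Zhou91} and \citet{Dutta02} prove deterministic and randomized dictatorship theorems for public goods on rich domains of convex preferences. \citet{Chatterji14} study ordinal domains on which random dictatorship persists. Theorem~\ref{thm:dictator} gives the exact condition for every open convex finite-dimensional domain of expected utilities, in the model of Section~\ref{sec:problems}.

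On the positive side are medians and voting by issues \citep{Moulin80,Barbera91,Nehring07}. \citet{Barbera98} observed that mixtures of votes between two lotteries are strategyproof, and \citet{ChenWang26b} use the rule \eqref{eq:vote} for the Euclidean ball. Theorem~\ref{thm:zonoid}(a) is a direct extension of these constructions. The new content is that no other geometry supports consistency, even under approximate truthfulness.

\citet{ChenWang26a} prove dictatorship for deterministic rules on the boundary of a strictly convex body. Along the way they show, for two agents, that attainable menus are Minkowski summands of the body. Lemma~\ref{lem:summand} carries this to any number of agents, restricted domains, and non-smooth $L$. For a single agent, \citet{Lahr24} connect indecomposability with extreme screening mechanisms.

Strategyproof learning was developed by \citet{Dekel10} for regression and by \citet{Meir12} for classification. For linear regression with one point per agent, \citet{Huang26} found the optimal approximation ratio, answering a question of \citet{Chen18}. These works mainly treat public inputs with private labels and worst-case approximation. Here an environment may misreport its whole distribution.

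\subsection{Multi-source Classification}

Let $X,Y$ be finite, $Z=X\times Y$, and $H\subseteq Y^X$ with $|H|\ge2$, under the 0--1 loss. Say that $H$ \emph{splits} if $H=H|_{X_1}\times H|_{X_2}$ for a partition $X=X_1\sqcup X_2$ in which both factors have at least two elements. Otherwise $H$ is \emph{prime}. Repeated splitting writes $H$ as a product of prime factors.

\begin{corollary}\label{cor:class}
The following hold both for general and for proper algorithms.
\begin{enumerate}[label=(\alph*)]
\item For $n\geq 2$, SP and UN force random dictatorship if and only if $H$ is prime and $|H|\ge3$.
\item SP and CI are compatible if and only if every prime factor of $H$ has two elements.
\end{enumerate}
\end{corollary}

\begin{proof}
We first show that $L$ is indecomposable when $H$ is prime. This is essentially the theorem of \citet{Higashitani26} on $0/1$-polytopes, and we include a proof in our terms.

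Let $\Pi=\conv\{\ell_h\}\subseteq[0,1]^Z$, whose vertices are the $\ell_h$. They all have the same coordinate sum, so every linear functional has the same minimizers on $\Pi$ as some $p\in P$. Each $h$ is therefore uniquely optimal on a non-empty open cell of $P$, and the cells of adjacent vertices share a wall of codimension one. A summand $V$ is affine on the cell of $h$, say equal to $s_h\in\rr^Z$. Continuity across the wall gives $s_h-s_{h'}=\lambda_{hh'}(\ell_h-\ell_{h'})$ for each edge $hh'$ of $\Pi$.

Let $Z'$ be the set of coordinates that are not constant on $\Pi$. For any $z\in Z$, the vertices with a given value of $\ell_h(z)$ span a face, whose graph is connected. So $s_h(z)$ depends only on $\ell_h(z)$, i.e., $s_h(z)=c_z+\lambda_z\ell_h(z)$. If $\lambda_z$ has a single value $\lambda$ on $Z'$, then $V-\lambda L$ is affine, and $\lambda\in[0,1]$ by concavity of $V$ and $L-V$.

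Otherwise, note that an edge $hh'$ changes only coordinates with $\lambda_z=\lambda_{hh'}$. So $Z'=Z_1\sqcup Z_2$, where both parts are non-empty and no edge changes both. Given $h,h'\in H$, let $u_1$ equal $1-2\ell_h$ on $Z_1$ and $u_2$ equal $1-2\ell_{h'}$ on $Z_2$, each vanishing elsewhere. A vertex minimizing $u_1+u_2$ has no improving edge for $u_1$ or for $u_2$, so it minimizes both. It therefore agrees with $\ell_h$ on $Z_1$ and with $\ell_{h'}$ on $Z_2$. No hypothesis predicts two labels at one input, so $Z_1$ and $Z_2$ involve disjoint sets of inputs. Thus $H$ splits, a contradiction.

Next, $L$ has $|H|$ cells, so it is binary exactly when $|H|=2$. If $H$ splits, $L$ is a sum of non-affine terms, one for each factor, that depend on disjoint sets of coordinates. In particular it is decomposable. Fixing $p$ outside one factor gives a slice on which $L$ is that factor's optimal risk, up to scaling and an additive constant. By Remark~\ref{rem:exclusive}, $L$ is thus zonoidal exactly when all prime factors have two elements. Apply Theorems~\ref{thm:zonoid} and~\ref{thm:dictator} and Proposition~\ref{prop:proper}.
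\end{proof}

When $|X|=1$ and $H=Y$ with $|Y|\geq3$, the numbers $p(y)$ range over all utility functions up to positive affine transformations. Part (a) is then Hylland's theorem for Borel rules.

For binary labels, a product of $k$ two-element classes shatters $k$ points. Now take any class, on any domain, with $|H|>2^{\mathrm{VC}(H)}$. Its restriction to a suitable finite set has more than $2^{\mathrm{VC}(H)}$ elements, and so has a prime factor with at least three. Consequently, \emph{no infinite class of finite VC dimension admits truthful collective learning}. This includes thresholds, halfspaces, and ReLU networks of any fixed non-trivial architecture.

\subsection{Regression and Reward Learning}

Let $X\subset\rr^k\setminus\{0\}$ be a finite spanning set, let $Y\subset\rr$ be finite with $|Y|\ge2$, and let $Z=X\times Y$ and $H=\rr^k$. Consider the loss
\[
\ell(\beta,(x,y))=\psi(\ip{x}{\beta})-y\ip{x}{\beta}+c(y),
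\]
where $\psi$ is smooth, $\psi''>0$, and the range of $\psi'$ contains $(\min Y,\max Y)$. Least squares, logistic regression, and Poisson regression have this form. Call $X$ \emph{connected} if it is not contained in the union of two complementary non-zero subspaces.

\begin{corollary}\label{cor:glm}
The following hold both for general and for proper algorithms.
\begin{enumerate}[label=(\alph*)]
\item If $k\ge2$ and $X$ is connected, then SP and UN force random dictatorship.
\item SP and CI are compatible if and only if $X$ lies on $k$ lines through the origin.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The argument follows Osband's principle for scoring functions \citep[see][]{Fissler16}. For $p\in P$ the risk is coercive in $\beta$ and has a positive definite Hessian. Its minimizer $\beta(p)$ is therefore smooth in $p$. The vectors $\nabla_\beta\ell(\beta,(x,y))=(\psi'(\ip{x}{\beta})-y)\,x$ span $\rr^k$, so $p\mapsto\beta(p)$ is a submersion onto a connected open set $B$. In particular $L$ is smooth and not affine, hence not binary.

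Let $V$ be a summand of $L$. Since $\nabla^2L\preceq\nabla^2V\preceq0$, it has a locally Lipschitz tangent. On the relatively open convex set
\[
P^\beta=\Big\{p\in P:\sum_zp(z)\nabla_\beta\ell(\beta,z)=0\Big\},
\]
$L$ is affine, and so is $V$. The tangent of $V$ is therefore one vector $s(\beta)\in\rr^Z$ throughout $P^\beta$. Local sections of the submersion show that $s$ is locally Lipschitz on $B$.

For $p\in P^\beta$, the function $\beta'\mapsto\ip{s(\beta')}{p}$ is minimized at $\beta$. For almost every $\beta$ we thus have $\sum_zp(z)\nabla s_z(\beta)=0$ on $P^\beta$. This extends to the linear span of $P^\beta$, which is the kernel of $p\mapsto\sum_zp(z)\nabla_\beta\ell(\beta,z)$. Hence there is a matrix $T(\beta)$ with
\[
\nabla s_{(x,y)}(\beta)=\big(\psi'(\ip{x}{\beta})-y\big)\,T(\beta)x .
\]
Subtracting these identities for two labels shows that $T(\beta)x$ is a gradient field. Taking the distributional curl of the display then gives $\psi''(\ip{x}{\beta})\;x\wedge T(\beta)x=0$. So for almost every $\beta$, each $x\in X$ is an eigenvector of $T(\beta)$. Connectedness of $X$ forces $T(\beta)=\lambda(\beta)I$. Since $\lambda(\beta)x$ is a gradient, $\nabla\lambda\wedge x=0$ for all $x\in X$. As $k\ge2$, the function $\lambda$ is constant. Thus $s(\beta)-\lambda\ell_\beta$ is constant and $V-\lambda L$ is affine. So $L$ is indecomposable, and Theorem~\ref{thm:dictator} applies.

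(b) Partition $X$ into pieces that span independent subspaces and are connected within them. If some piece spans two or more dimensions, fix $p$ outside it. By the proof of (a) and Remark~\ref{rem:exclusive}, $L$ is not zonoidal on this slice, and Theorem~\ref{thm:zonoid}(b) applies.

Otherwise $X$ lies on $k$ independent lines. In suitable coordinates, every risk is then a sum of strictly convex functions of the single coordinates $\beta_j$. The coordinatewise lower median of $\beta(p_1),\dots,\beta(p_n)$ is therefore SP. The condition $\beta_j(p)>t$ says that the $j$th partial derivative of the risk is negative at $t$, which is linear in $p$. By \eqref{eq:jury}, the median converges in probability to $\beta(\mu)$. It stays in a bounded set, so CI holds.
\end{proof}

Part (a) already applies to fitting a line with an intercept on three distinct inputs. It also applies to fitting Bradley--Terry rewards to all pairwise comparisons among three or more responses, when each group of annotators judges the model by its own log-likelihood.

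\subsection{Federated Learning}

Clients hold finite data sets, and the obstruction persists in that form.

\begin{corollary}\label{cor:samples}
In Example~\ref{ex:supervised}, let $0\le\ell\le1$, suppose that $L$ is not zonoidal, and take $\delta$ from Theorem~\ref{thm:zonoid}. Consider a procedure that maps $n$ data sets of size $m\ge|Z|n^2/\delta^2$ to a lottery over $H$. Suppose that no client can lower its expected empirical risk by submitting another data set. Then the excess risk is at least $\delta$ for some centred $Q$, where client $i$ holds $m$ independent samples from $p_i\sim Q$.
\end{corollary}

\begin{proof}
Let $f(\bp)$ be the expected risk function of the output when the data sets are sampled from $p_1,\dots,p_n$. The expected total variation distance between $p_i$ and its empirical distribution is at most $\frac12\sqrt{|Z|/m}$. Passing from the true risk to the empirical risk and back shows that $f$ is $\sqrt{|Z|/m}$-SP. It is therefore $(\delta/n)$-SP, and Theorem~\ref{thm:zonoid}(b) applies.
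\end{proof}

\section{Discussion and Conclusion}
\label{sec:conclusion}

A shared loss and unrestricted communication do not make collective learning possible once the environments report strategically. The deciding factor is the geometry of the optimal risk. Zonoidal problems can be learned by majority votes, and all other problems have an error floor. On indecomposable problems with more than two options, a truthful and unanimous algorithm performs exactly like ERM in one random environment.

Our results have several limitations. First, for a general zonoidal problem the voting algorithm may need to add loss. We removed this need for problems with a pure-noise environment, generalized linear models, and the logarithmic loss, but we have no criterion for proper algorithms on every problem. Second, the floor $\delta$ comes from a compactness argument and is not explicit. The regime $\varepsilon_n=C/n$ with large $C$ also remains open. Third, Corollary~\ref{cor:samples} needs large local data sets. Some such condition is unavoidable, since with one example per client and the 0--1 loss, pooled ERM with a fixed tie-breaking order is truthful. Finally, our environments can misreport inputs as well as labels. The label-only dictatorship conjecture of \citet{Dekel10} concerns a different domain and is not settled here.

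\end{document}
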